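# Configuration Selection with Many Small Resources: Optimal Sample Complexity of Switching-Aware Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the select–observe–admit model of Shen, Xu, Glynn, Ye and Jaillet, a decision maker picks one of $K$ configurations in each of $T$ periods, sees the resulting request, and accepts or rejects it. Their $\tilde O(\sqrt{KT})$ regret bound needs a fixed number of resources with budgets proportional to $T$. It comes from learning resource prices together with a mixture of configurations. We allow any number of resources and arbitrary budgets, provided each request uses boundedly many resources. Prices then cannot be learned from $o(T)$ observations. We show that the optimal mixture still can, and we determine the cost.

To come within $\varepsilon T$ of the **switching-aware fluid oracle**, $\Theta(T/\log(T/K))$ observations are necessary and sufficient. For the tighter **switching-aware hindsight oracle**, the answer is $\Theta(KT/\log T)$ when $K\le\sqrt T$. Learning therefore takes a vanishing fraction of the horizon exactly when $K=o(T)$ for the first oracle, and exactly when $K=o(\log T)$ for the second. In these ranges, every competitive ratio for admission control under one unknown distribution carries over to the two-layer problem.

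## 1 Introduction

A cluster scheduler chooses how jobs are configured, and then decides which of them to run. A booking platform chooses a fare class or sales channel, and then decides which bookings to take. Shen et al. (2026) model such systems with two layers: a configuration determines the distribution of the next request, and admission is decided after the request is seen. They benchmark the model by a fluid problem whose saddle point consists of a *mixture* of configurations and a *price* for each resource. Their algorithm learns both.

This works when there are few resources and each is used many times. But a cluster has many machines, and a platform has many room-nights. Each serves only a few requests, and each request touches only a few of them. After $o(T)$ periods, most resources may never have been requested, so their prices are unknown. Yet the best mixture depends on the conflicts that will occur at these unseen resources. We ask whether the first layer can be learned when the second cannot.

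**Main Contributions.** All our bounds are uniform in the number of resources, the budgets and the distributions.

1. **The fluid-optimal mixture can be learned without the prices.** We find an $\varepsilon T$-optimal mixture from $O(T/\log(T/K))$ observations in total (Theorem 4). The algorithm steers a long primal–dual simulation while drawing only a vanishing fraction of the simulated requests.

2. **A tighter oracle.** With small budgets, the fluid value can exceed the offline optimum by $\Omega(T)$. We define a switching-aware hindsight oracle and learn its solution from $O(KT/\log T)$ observations (Theorem 5).

3. **Matching lower bounds.** Both orders are optimal (Theorem 7). In particular, once $K=\Omega(\log T)$, every policy loses $\Omega(T)$ through its choice of configurations, even if it may make all admission decisions in hindsight.

4. **A reduction from two layers to one.** Below these thresholds, any admission rule for a single unknown distribution keeps its guarantee in the two-layer model, up to $o(T)$ (Corollary 6).

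## 2 Related Work

**Two-layer models and bandits with knapsacks.** The constants of Shen et al. (2026) depend on the number of resources and on the inverse of the smallest per-period budget. The guarantees of Badanidiyuru et al. (2018) also need large budgets. Neither gives a nontrivial bound for unit capacities.

**Online linear programming.** Learning prices from a prefix requires large budgets (Agrawal et al., 2014; Li and Ye, 2022). For sparse requests, Kesselheim et al. (2014) obtain competitive ratios that do not depend on the number of resources. These works have one configuration. Their admission rules can serve as our second layer.

**Estimating the unseen.** From $n$ samples, one can predict the number of distinct species among order $n\log n$ samples, and no further (Valiant and Valiant, 2011, 2016; Orlitsky et al., 2016). Counting species is our problem with unit rewards, unit capacities and one resource per request. The closest work is Raghunathan et al. (2017). They predict this count for a given allocation of samples across several populations, and apply the prediction to cohort design. Bubeck et al. (2013) choose adaptively among populations with disjoint supports. We borrow Chebyshev approximation and moment matching from this literature (Wu and Yang, 2019). Our extrapolation step is also related to population recovery (Moitra and Saks, 2013).

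**Local computation from samples.** Czumaj et al. (2016) estimate neighborhood statistics of bounded-degree graphs from sampled edges. Kapralov et al. (2020) show that approximating matching size needs $m^{1-o(1)}$ samples from $m$ edges. Farhadi et al. (2026) approximate local rules using subgraph counts and a Chebyshev degree cutoff, for random-order streaming.

**Our positioning.** We optimize over mixtures of interacting requests, with no bound on degrees. For the fluid oracle, evaluating each configuration separately is too expensive, so observations must be allocated adaptively and reused. We control the reuse with a variant of the stability argument of Dwork et al. (2015) and Bassily et al. (2016). We also use decreasing thresholds (Badanidiyuru and Vondrák, 2014) and a quadratic potential for prices (Neely, 2010).

## 3 Model

**Two-layer decision model.** There are $d$ resources and configurations $\Theta=\{1,\dots,K\}$. In each of $T$ periods, the policy selects some $\theta$, observes a request $(r,\mathbf a)\sim\mathcal D_\theta$, and irrevocably accepts or rejects it. The distributions are unknown. We measure each resource in units of its total budget, so accepted requests must satisfy $\sum\mathbf a\le\mathbf 1$. A request *uses* resource $i$ if $a_i>0$.

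### 3.1 Assumptions

**Assumption 1 (Independence).** Each selection of $\theta$ produces an independent draw from $\mathcal D_\theta$.

**Assumption 2 (Boundedness).** We have $r\in[0,1]$ and $\mathbf a\in[0,1]^d$.

**Assumption 3 (Sparsity).** Every request uses at most $L$ resources.

A single request may exhaust a resource, and $d$ is unrestricted. Assumption 3 is automatic when $d$ is fixed. Remark 2 shows that it cannot be dropped. Logarithms are natural.

## 4 Switching-Aware Oracles

### 4.1 The fluid price cannot be learned

For $\mathbf w$ in the simplex $\Delta_K$, let
$$F(\mathbf w)=\max\Big\{T\sum_\theta w_\theta\mathbb E_\theta[r\,x_\theta]\ :\ T\sum_\theta w_\theta\mathbb E_\theta[\mathbf a\,x_\theta]\le\mathbf 1\Big\},$$
where the maximum is over acceptance rules $x_\theta(r,\mathbf a)\in[0,1]$. Then $F^*=\max_{\mathbf w}F(\mathbf w)$ is the benchmark $T\cdot V^{\rm mix}$ of Shen et al.

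**Example 1 (Unseen Resources).** Let $K=1$ and $d=T/2$. A request takes all of a uniformly random resource $i$ and pays $v_i$. The $v_i$ are drawn once, independently and uniformly from $\{1/2,1\}$. The fluid dual objective is
$$\sum_i\big[p_i+2(v_i-p_i)_+\big]=\sum_i\big[v_i+|p_i-v_i|\big].$$
After $T/4$ observations, at least $T/4$ resources are unseen. Every estimated price vector is therefore suboptimal by at least $T/16$ in expectation.

### 4.2 The hindsight oracle

For a list $S$ of requests, let
$$\mathrm{OPT}_R(S)=\max\Big\{\sum_{j\in S}r_jx_j:\ \sum_{j\in S}\mathbf a_jx_j\le R\,\mathbf 1,\ 0\le x_j\le1\Big\},\qquad \mathrm{OPT}=\mathrm{OPT}_1 .$$
For a count vector $\mathbf n$, let $H(\mathbf n)$ be the expected value of $\mathrm{OPT}$ on $n_\theta$ independent draws from each $\mathcal D_\theta$. The **hindsight oracle** has value
$$H^*=\max_{\|\mathbf n\|_1=T}H(\mathbf n).$$
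Restricting $\mathbf n$ to one configuration gives the fixed-configuration oracle of Shen et al.

The two switching-aware oracles can be far apart. Suppose each request pays $1$ and exhausts a uniformly random one of $T$ resources. Then $F^*=T$, while $H^*\sim(1-1/e)T$.

**Proposition 1 (Oracle Justification).** We have $H^*\le F^*$. Moreover, if a policy generates the list $S^\pi$ with counts $\mathbf n^\pi$, then
$$\mathbb E\,\mathrm{OPT}(S^\pi)\le\mathbb E H(\mathbf n^\pi)+\sqrt{KT\log(T+1)}\le H^*+\sqrt{KT\log(T+1)}.$$

A policy earns at most $\mathrm{OPT}(S^\pi)$. We call $H^*-\mathbb E\,\mathrm{OPT}(S^\pi)$ its **selection regret**. This is the part of its loss that no admission rule could recover.

A **learner** observes requests from adaptively chosen configurations, and then outputs a mixture or a count vector. Online, one observation costs one period and no resources, because the request can be rejected.

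## 5 Algorithm: Extrapolated Primal–Dual

We imagine $R$ phases of $T$ requests each, facing $R$ times the budget. Prices are updated between phases. Within a phase, configurations are chosen greedily for their surplus. The prices are never computed. We estimate only each configuration's *average* surplus, and for this a sparse sample of the imagined requests is enough.

### 5.1 Local Procedures and Extrapolation

Consider a list $S$ with a family of subsets called *groups*. Membership in a group depends only on the request and its position. Each request lies in at most $q$ groups.

A **$q$-local procedure** starts by holding a root $j\in S$ and makes at most $q$ adaptive queries. Each query names a group $G$ that contains a held request. The answer has two independent parts:

- a uniformly random member of $G$, which is held from then on;
- a *clock*, which is an exponential variable of rate $|G|$.

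The procedure outputs $\mathrm{Out}(j;S)\in[0,Y]$. It can be run on any sublist by restricting the groups.

Give each position an independent uniform *mark* in $[0,1]$. Write $X$ for the marked list, and $X^{-k}$ for $X$ with request $k$ erased.

**Lemma 2 (Extrapolation).** Let $q\ge2$ and $\nu>1$ satisfy $\delta:=2\cdot10^4q^2/\log\nu\le1$, and put $\Gamma=\nu^{1/20}$. For every $q$-local procedure there are statistics $A_j(X)$, one for each position, which use only requests with marks at most $\delta$. For every list $S$:

1. $|\mathbb E A_j-\mathbb E\,\mathrm{Out}(j;S)|\le2^{-q}Y$ for all $j$.
2. For all marks, every row sum and column sum of the matrix $\big(|A_j(X)-A_j(X^{-k})|\big)_{j,k}$ is at most $Y\Gamma$.

### 5.2 Simulated Prices

Fix $\varepsilon\in(0,1)$ and set
$$h=\lceil23L/\varepsilon\rceil,\quad R=h^7,\quad\kappa=2h^2/R^2,\quad m=36R^8h^{10},\quad q=(4Lm)^R.$$
Let $S_1,\dots,S_R$ be the lists of the phases. The groups are $G_{t,i}$, the requests of $S_t$ that use $i$, and $G_{\le t,i}=\bigcup_{s\le t}G_{s,i}$. Define
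$$W_{t,i}=|G_{t,i}|,\qquad N_{t,i}=|G_{\le t,i}|,\qquad V_{t,i}=W_{t,i}+N_{t,i}/R.$$

For $j\in S_t$ we define three procedures by induction on $t$. Every call uses fresh randomness.

**Pass$(j,g)$** screens out requests that are large for a busy resource. For each $i$ used by $j$, query $G_{t,i}$ and $G_{\le t,i}$. Return $1$ if, for every such $i$, the two clocks exceed $a_{ij}/g$ and $a_{ij}/(Rg)$ respectively. Otherwise return $0$. The probability of returning $1$ is
$$e_j(g)=\exp(-\langle\mathbf a_j,\mathbf V_t\rangle/g).$$

**Price$(j)$** estimates the cost of request $j$. For each $i$ used by $j$, query $G_{\le t,i}$ a total of $m$ times, obtaining $J_1,\dots,J_m$. Let $\hat N_i$ be $m$ divided by the sum of the clocks, and let $\hat\omega_s$ be the fraction of answers in $S_s$. Compute
$$\hat\ell_k=\min\Big\{h^2,\ \frac{\hat N_i}{m}\sum_{u:J_u\in S_k}a_{iJ_u}\,\mathrm{Accept}(J_u)\Big\}\quad(k<t),$$
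$$\hat\pi_i=\kappa\sum_{s<t}\hat\omega_s\Big(\sum_{s<k<t}(\hat\ell_k-1)\Big)_+.$$
Return $\sum_ia_{ij}\hat N_i\hat\pi_i$.

**Accept$(j)$** returns $\mathrm{Pass}(j,h^2)\cdot\mathbf 1\{r_j>\mathrm{Price}(j)\}$.

We also write
$$\mathrm{Score}(j,g)=\mathrm{Pass}(j,g)\,(r_j-\mathrm{Price}(j))_+ .$$
By induction, each procedure makes at most $(4Lm)^t$ queries. Each request lies in at most $L(R+1)$ groups. So all of them are $q$-local.

Given the lists, define acceptance probabilities, loads and prices by
$$x_j=\Pr(\mathrm{Accept}(j)=1),\qquad\ell_{t,i}=\sum_{j\in S_t}a_{ij}x_j,\qquad p_{t,i}=\kappa\sum_{s<t}W_{s,i}\Big(\sum_{s<k<t}(\ell_{k,i}-1)\Big)_+ .$$
In words, each earlier request charges for the excess load that has arrived after it. This lets the prices find their own scale in a constant number of phases. Note that $\mathbf p_t$ depends only on $S_1,\dots,S_{t-1}$.

Finally, define the surplus of $j\in S_t$ and the dual value of phase $t$:
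$$\sigma_j=(r_j-\langle\mathbf p_t,\mathbf a_j\rangle)_+,\qquad\Lambda_t=\|\mathbf p_t\|_1+\sum_{j\in S_t}e_j(h^2)\,\sigma_j.$$

**Lemma 3 (Primal–Dual Inequality).** For arbitrary lists:

1. For $g\in\{h,h^2\}$, we have $|\mathbb E\,\mathrm{Score}(j,g)-e_j(g)\sigma_j|\le1/h$.
2. If every list has length $T$, then $\sum_t\Lambda_t\le\mathrm{OPT}_R(S_1\cup\dots\cup S_R)+(L+3)RT/h$.

### 5.3 Algorithm Details

Let $\nu=\lfloor T/(hK)\rfloor$, and take $\delta$ from Lemma 2. For each phase $t$ and configuration $\theta$, imagine an independent marked stream of $2T$ draws from $\mathcal D_\theta$. A count vector $\mathbf n_t$ specifies $S_t$ as the corresponding prefixes of these streams. A request is actually observed only when its position is first needed, and only if its mark is at most $\delta$.

> **Algorithm 1.** For $t=1,\dots,R$, set $\mathbf n_t=(\nu,\dots,\nu)$ and do the following.
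>
> 1. For each *level* $v=h,h-1,\dots,1$, make all configurations active. Run *stages* $k=0,1,\dots$ until none is active:
>    - Form a trial list from $S_1,\dots,S_{t-1}$ and the counts $\mathbf n_t$ with all active entries doubled.
>    - On this list, compute the statistics $A_j$ for $\mathrm{Score}(j,h)$. For each active $\theta$, let $\hat M_\theta$ be their average over the phase-$t$ positions of $\theta$.
>    - Test whether $\hat M_\theta+Z\ge v/h$, where $Z$ is fresh Laplace noise of scale $(h(k+1))^{-2}$. If the test fails, deactivate $\theta$.
>    - Double $n_{t,\theta}$ for each $\theta$ that passed, adding one position at a time in a fixed order. End the phase as soon as $\|\mathbf n_t\|_1=T$.
> 2. If the phase has not ended, increase $n_{t,1}$ until $\|\mathbf n_t\|_1=T$.
>
> Output $\hat{\mathbf w}=\sum_t\mathbf n_t/(RT)$. If more than $2hRT\delta$ observations would be needed, stop and output any mixture.

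### 5.4 Theoretical Results

Below, $C_\varepsilon=\exp(C_1(L/\varepsilon)^8)$, where $C_1$ is a sufficiently large absolute constant.

**Theorem 4 (Main Theorem: Learning the Fluid Oracle).** Suppose $\log(T/K)\ge C_\varepsilon$. Then Algorithm 1 uses at most $C_\varepsilon T/\log(T/K)$ observations, and
$$\mathbb E F(\hat{\mathbf w})\ge F^*-\varepsilon T.$$

**Theorem 5 (Learning the Hindsight Oracle).** Suppose $K\le\sqrt T$ and $\log T\ge C_\varepsilon$. There is a learner that uses at most $C_\varepsilon KT/\log T$ observations and outputs $\hat{\mathbf n}$ with $\|\hat{\mathbf n}\|_1=T$ and
$$\mathbb E H(\hat{\mathbf n})\ge H^*-\varepsilon T.$$

**Corollary 6 (From One Layer to Two).** Fix $L$. Consider an admission rule for i.i.d. requests from an unknown mixture of the $\mathcal D_\theta$. Suppose that, for every mixture and horizon, its expected reward is at least $\alpha$ times a benchmark.

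1. If the benchmark is the fluid value and $K=o(T)$, then some two-layer policy earns at least $\alpha F^*-o(T)$.
2. If the benchmark is the expected offline optimum and $K=o(\log T)$, then some two-layer policy earns at least $\alpha H^*-o(T)$.

By Proposition 1, the second policy earns an $\alpha$ fraction of the reward of any policy, up to $o(T)$. This includes policies that know the distributions and admit in hindsight.

## 6 Lower Bounds

**Theorem 7 (Matching Lower Bounds).** There is an absolute constant $c>0$ such that the following hold for $K\ge2$ and $T\ge1/c$.

1. Let $K\le cT$. Every learner with at most $cT/\log(T/K)$ observations has $\mathbb E F(\hat{\mathbf w})\le F^*-cT$ on some instance with $L=1$.
2. Let $K\le\sqrt T$. Every learner with at most $cKT/\log T$ observations has $\mathbb E H(\hat{\mathbf n})\le H^*-cT$ on some instance with $L=2$.
3. Every policy has selection regret at least $cT\min\{1,K/\log T\}$ on some instance with $L=2$.

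The oracles differ because $F$ is concave and $H$ need not be. Mixing configurations can create collisions that the fluid problem does not see. The hindsight oracle may then insist on a single configuration, and each candidate must be examined separately.

**Corollary 8 (Thresholds).** Fix $L\ge2$ and let $K\ge2$. A mixture with fluid loss $o(T)$ can be learned from $o(T)$ observations if and only if $K=o(T)$. The minimax selection regret $\mathcal R$ satisfies
$$cT\min\Big\{1,\frac K{\log T}\Big\}\le\mathcal R\le\frac{C_2LT}{\big[\log(2+(\log T)/K)\big]^{1/8}}$$
for an absolute constant $C_2$. Hence $\mathcal R=o(T)$ if and only if $K=o(\log T)$.

**Remark 1.** The lower bounds persist under the continuous-valuation assumption of Shen et al. Subtracting independent $\mathrm{Uniform}[0,1/T]$ noise from the rewards changes every value by at most $1$ and reveals nothing.

**Remark 2 (Sparsity Is Needed).** Take $T$ even and a prime $P\ge T^3$. Create a resource of capacity $T/2$ for each polynomial of degree less than $T/2$ over $\mathbb F_P$. A point of $\mathbb F_P^2$ is a request that pays $1$ and uses one unit of each polynomial through it. Configuration 1 is uniform either on the plane or on the graph of a hidden random polynomial. Configuration 2 pays $1/2$ and uses nothing.

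With $T/2$ observations, the two cases differ by at most $T^2/P$ in total variation. Their fluid optima are $w_1=1$ and $w_1=1/2$, and every mixture loses at least $T/8$ in one of them.

## 7 Conclusion

Large budgets are needed to learn prices, but they are not needed to learn which configurations to use. For sparse requests, the fluid oracle takes $\Theta(T/\log(T/K))$ observations and the hindsight oracle takes $\Theta(KT/\log T)$.

**Limitations and future work.** The bounds are tight in $K$ and $T$ for fixed $L$ and small fixed $\varepsilon$. The constant $C_\varepsilon$ is very large, and we count observations rather than running time. Errors are additive, so the results are informative when the oracle value is of order $T$. The exact rate of the selection regret below the threshold remains open.

## References

- Agrawal, Wang, Ye (2014). A dynamic near-optimal algorithm for online linear programming. *Operations Research*.
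- Badanidiyuru, Kleinberg, Slivkins (2018). Bandits with knapsacks. *JACM*.
- Badanidiyuru, Vondrák (2014). Fast algorithms for maximizing submodular functions. *SODA*.
- Bassily, Nissim, Smith, Steinke, Stemmer, Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Bubeck, Ernst, Garivier (2013). Optimal discovery with probabilistic expert advice. *JMLR*.
- Czumaj, Peng, Sohler (2016). Relating two property testing models for bounded degree directed graphs. *STOC*.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Farhadi, Hajiaghayi, Mahdavi (2026). Maximum-weight matching in random-order streams: a one-pass $(1-\epsilon)$-approximation. arXiv:2611.17248.
- Kapralov, Mitrović, Norouzi-Fard, Tardos (2020). Space efficient approximation to maximum matching size from uniform edge samples. *SODA*.
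- Kesselheim, Radke, Tönnis, Vöcking (2014). Primal beats dual on online packing LPs in the random-order model. *STOC*.
- Li, Ye (2022). Online linear programming: dual convergence, new algorithms, and regret bounds. *Operations Research*.
- Moitra, Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Neely (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*.
- Orlitsky, Suresh, Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Raghunathan, Valiant, Zou (2017). Estimating the unseen from multiple populations. *ICML*.
- Shen, Xu, Glynn, Ye, Jaillet (2026). A two-layer framework for joint online configuration selection and admission control. arXiv:2602.07663.
- Valiant, Valiant (2011). Estimating the unseen. *STOC*.
- Valiant, Valiant (2016). Instance optimal learning of discrete distributions. *STOC*.
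- Wu, Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

---

**Roadmap.** Appendix A proves Proposition 1. Appendices B and C prove Lemmas 2 and 3. Appendices D and E prove the upper bounds, Appendix F the lower bounds, and Appendix G the corollaries.

## A Oracle Justification

Take a list of $RT$ independent requests, of which $RTw_\theta$ come from $\theta$. Let $x^*$ solve $\mathrm{OPT}_R$. Define $x_\theta(z)$ as the average of $\mathbb E[x_j^*\mid\text{request }j\text{ equals }z]$ over the positions $j$ of $\theta$. These rules are feasible for $F(\mathbf w)$, so
$$\mathbb E\,\mathrm{OPT}_R\le R\,F(\mathbf w).\tag{1}$$
Taking $R=1$ gives $H^*\le F^*$.

For the second claim, draw a stream for each configuration in advance, and let $S(\mathbf n)$ consist of the prefixes with counts $\mathbf n$. Then $S^\pi=S(\mathbf n^\pi)$.

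Adding a request raises $\mathrm{OPT}$ by an amount in $[0,1]$, so replacing one changes it by at most $1$. By the bounded differences inequality, $\mathrm{OPT}(S(\mathbf n))-H(\mathbf n)$ is sub-Gaussian with variance proxy $T/4$. There are at most $(T+1)^K$ count vectors. The expected maximum of these deviations is therefore at most $\sqrt{KT\log(T+1)/2}$. ∎

## B Proof of Lemma 2

**Step 1: Weights.** Let $D=\lfloor\log\nu/(100(q+2))\rfloor$. Let $C_D(y)=\sum_kc_ky^k$ be the Chebyshev polynomial of degree $D$. Define
$$Q(y)=\Big(\frac{y\,(1-C_D(y))}{D^2(1-y)}\Big)^{q+2}=\sum_{l=1}^{(q+2)D}\gamma_ly^l,\qquad\lambda_l=1-e^{-16l/D^2}.$$
Since $C_D(1)=1$ and $C_D'(1)=D^2$, we have $Q(1)=1$. Since $|C_D|\le1$ on $[0,1]$, and $e^{-x}/(1-e^{-x})\le1/x$, we have
$$0\le\sum_l\gamma_l(1-\lambda_l)^k=Q(e^{-16k/D^2})\le(8k)^{-q-2}\qquad(k\ge1).\tag{2}$$

The Chebyshev recurrence gives $\sum_k|c_k|\le3^D$. Writing $1-C_D(y)=\sum_kc_k(1-y^k)$, we obtain $\sum_l|\gamma_l|\le3^{(q+2)D}\le\nu^{0.011}$. Also
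$$D^{-2}\le\lambda_l\le16(q+2)/D\le\delta.$$
As $\log\nu\ge2\cdot10^4q^2$, it follows that
$$(q+1)^q\sum_l|\gamma_l|/\lambda_l\le e^{q^2}(\log\nu)^2\nu^{0.011}\le\Gamma.\tag{3}$$

Let $S^\lambda$ be the sublist with marks at most $\lambda$. Define
$$A_j(X)=\sum_l\frac{\gamma_l}{\lambda_l}\,\mathbf 1\{j\in S^{\lambda_l}\}\;\mathbb E\big[\mathrm{Out}(j;S^{\lambda_l})\mid X\big].$$

**Step 2: Bias.** Let $G(z)=\mathbb E\,\mathrm{Out}(j;S^{1-z}\cup\{j\})=\sum_kg_kz^k$. Then
$$\mathbb EA_j=\sum_l\gamma_lG(1-\lambda_l),\qquad g_0=\mathbb E\,\mathrm{Out}(j;S).$$

Implement each query by giving every position a fresh $\mathrm{Exp}(1)$ variable. The answer is the member of the group, among those present in the sublist, with the smallest variable. That variable is the clock.

Fix these variables and the procedure's other randomness. The run becomes a decision tree that tests positions for presence. A query scans its group in increasing order and stops at the first present member. So each path has at most $q$ answers "present", although it may have many answers "absent".

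A path with $k_1$ answers "present" and $k_0$ answers "absent" has probability $(1-z)^{k_1}z^{k_0}$. There are at most $\binom{k_0+k_1}{k_1}\le(k_0+1)^q$ such paths. Expanding and averaging over the fixed randomness gives
$$|g_k|\le Y\,2^{q+1}(k+1)^q\le2Y(4k)^q\qquad(k\ge1).$$
By (2),
$$|\mathbb EA_j-g_0|\le2Y\sum_{k\ge1}(4k)^q(8k)^{-q-2}\le2^{-q}Y.$$

**Step 3: Influence.** Fix a sublist. Let $P_{jk}$ be the probability that the run from root $j$ ever holds $k$, so that $P_{jj}=1$. Under the implementation in Step 2, erasing $k$ changes the run only if $k$ is held. It therefore changes the expected output of root $j$ by at most $YP_{jk}$. Clearly $\sum_kP_{jk}\le q+1$.

For the column sums, let
$$\Pi_u=\max_k\sum_j\Pr(\text{query }u\text{ of the run from }j\text{ returns }k),\qquad\Pi_0=1.$$
Query $u$ can name a group $G$ only if a member of $G$ is already held. Summed over roots, the probability of naming $G$ is thus at most $|G|\sum_{u'<u}\Pi_{u'}$. A given member is then returned with probability $1/|G|$.

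Each request lies in at most $q$ groups, so $\Pi_u\le q\sum_{u'<u}\Pi_{u'}$. Hence $\sum_jP_{jk}\le\sum_{u\le q}\Pi_u\le(q+1)^q$. Apply both bounds to each $S^{\lambda_l}$ and use (3). ∎

## C Proof of Lemma 3

**Step 1: Bounded loads.** For $j\in S_k$ we have $x_j\le\exp(-a_{ij}V_{k,i}/h^2)$. Both $ye^{-y}$ and $y^2e^{-y}$ are at most $1$ for $y\ge0$, and $W_{k,i}\le V_{k,i}$. So whenever $W_{k,i}>0$,
$$\ell_{k,i}\le h^2,\qquad\sum_{j\in S_k}a_{ij}^2x_j\le h^4/V_{k,i}.\tag{4}$$
If $W_{k,i}=0$, the load and its estimate are both zero.

**Step 2: Accuracy of Price.** Fix $j\in S_t$ and a resource $i$ that it uses. Write $N=N_{t,i}$, $\omega_s=W_{s,i}/N$ and $\xi=\hat N_i/N$. The variable $m/\xi$ is $\mathrm{Gamma}(m,1)$, so
$$\mathbb E(\xi-1)^2=\frac{m+2}{(m-1)(m-2)}\le\frac4m.$$

Write $\hat\ell_k=\min\{h^2,\xi\tilde\ell_k\}$, where $\tilde\ell_k$ is the sample estimate with $N$ in place of $\hat N_i$. It has mean $\ell_{k,i}$, and by (4) its variance is at most $Nh^4/(mV_{k,i})$. Moreover,
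$$|\hat\ell_k-\ell_{k,i}|\le h^2|\xi-1|+|\tilde\ell_k-\ell_{k,i}|.$$
For $s<k$ we have $\omega_s^2\le\omega_s\le RV_{k,i}/N$. Therefore
$$\omega_s\,\mathbb E|\hat\ell_k-\ell_{k,i}|\le3h^2\sqrt{R/m}.$$

Each positive part in the definition of $\hat\pi_i$ is at most $Rh^2$. Also $\mathbb E|\hat\omega_s-\omega_s|\le m^{-1/2}$ and $\kappa\le1$. Adding the errors due to $\xi$, $\hat\omega$ and $\hat\ell$ gives
$$\max\Big\{\mathbb E\Big|\hat\pi_i-\frac{p_{t,i}}N\Big|,\ \mathbb E\Big|\xi\hat\pi_i-\frac{p_{t,i}}N\Big|\Big\}\le\frac{(2R+R^2+3R^{5/2})h^2}{\sqrt m}\le\frac1{Rh^3}.\tag{5}$$

Since $N_{t,i}\le RV_{t,i}$, we have $e_j(g)\sum_ia_{ij}N_{t,i}\le Rg$. So for $g\le h^2$,
$$e_j(g)\,\mathbb E\big|\mathrm{Price}(j)-\langle\mathbf p_t,\mathbf a_j\rangle\big|\le1/h.\tag{6}$$
Pass and Price are independent given the lists, so this proves part 1.

**Step 3: Reward.** For real numbers $r,P,\hat P$,
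$$(r-P)\mathbf 1\{r>\hat P\}\ge(r-P)_+-|\hat P-P|.$$
With (6), this gives $(r_j-\langle\mathbf p_t,\mathbf a_j\rangle)x_j\ge e_j(h^2)\sigma_j-1/h$. Summing over all requests,
$$\sum_jr_jx_j\ge\sum_t\Lambda_t-\frac{RT}h+\sum_{t,i}p_{t,i}(\ell_{t,i}-1).\tag{7}$$

**Step 4: Potential.** Let $y_{s,i}=\sum_{k=s+1}^R(\ell_{k,i}-1)$. Apply $(y+b)_+^2\le y_+^2+2y_+b+b^2$ along its partial sums, using $b^2\le h^4$. This gives
$$\sum_{t,i}p_{t,i}(\ell_{t,i}-1)\ge\frac{h^2}{R^2}\sum_{s,i}W_{s,i}\big[(y_{s,i})_+^2-Rh^4\big].$$
Call $j\in S_s$ *overloaded* if $y_{s,i}>R/h$ for some $i$ that it uses. We have $\sum_{s,i}W_{s,i}\le RLT$ and $R=h^7$. So the right side is at least the number of overloaded requests minus $RLT/h$.

**Step 5: Feasibility.** Set $x_j=0$ for every overloaded request. By (7) and Step 4, the remaining reward is at least $\sum_t\Lambda_t-(L+1)RT/h$.

Fix $i$, and let $s$ be the first phase with a request that uses $i$ and is not overloaded. The remaining load on $i$ is at most
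$$\ell_{s,i}+y_{s,i}+R-s\le h^2+R/h+R\le R(1+2/h).$$
Dividing $x$ by $1+2/h$ makes it feasible for $\mathrm{OPT}_R$ and loses at most $2RT/h$. ∎

## D Proof of Theorem 4

Algorithm 1 reuses its data in many adaptive tests. When $K$ is close to $T$, a union bound over these tests fails. We use the following lemma instead.

**Lemma 9 (Stability).** Let $X$ have finitely many independent coordinates, and let $X'$ be an independent copy. Let $\tau$ be a finitely valued randomized function of $X$. Suppose that changing one coordinate changes each $\Pr(\tau\mid X)$ by a factor of at most $1+\rho$. Let bounded functions $\phi_\tau$ satisfy $\sum_k|\phi_\tau(X)-\phi_\tau(X^{-k})|\le I$ for all $X$ and $\tau$. Then
$$|\mathbb E\phi_\tau(X)-\mathbb E\phi_\tau(X')|\le\rho I.$$

*Proof.* Form $X^u$ by replacing each $X_k$ with $X'_k$, independently with probability $u$. Let $\Delta_k=\phi_\tau(X^u)-\phi_\tau((X^u)^{-k})$. The subtracted term does not depend on whether $k$ is replaced. Hence
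$$\frac d{du}\mathbb E\phi_\tau(X^u)=\sum_k\big(\mathbb E[\Delta_k\mid k\text{ replaced}]-\mathbb E[\Delta_k\mid k\text{ kept}]\big).$$
Compare the two conditional laws of $(\tau,X^u)$. They differ only in whether $\tau$ was computed from $X^u_k$ or from an independent copy of it. Each law is therefore at most $1+\rho$ times the other. So the $k$th term has absolute value at most $\rho\,\mathbb E|\Delta_k|$. Sum over $k$ and integrate over $u\in[0,1]$. ∎

We first analyze the algorithm without its cap on observations. Let $X$ consist of all the marked streams. Let $\tau$ be the transcript of test outcomes, which determines every count vector used.

We have $\log q=O(h^7\log h)$. For large $C_1$, the hypothesis of the theorem therefore gives $\log\nu\ge\frac12\log(T/K)$ and $\delta\le1$.

**Step 1: The transcript is stable.** Fix a transcript. The tests of one stage $k$ use the same trial list. They average over disjoint sets of at least $2^{k+1}\nu$ positions each.

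Changing one coordinate of $X$ amounts to an erasure followed by an insertion. By Lemma 2 with $Y=1$, the absolute changes in this stage's statistics sum to at most $\Gamma/(2^k\nu)$.

Under Laplace noise of scale $b$, shifting a statistic by $\Delta$ changes the probability of either outcome by a factor of at most $e^{|\Delta|/b}$. There are $R$ phases, each with at most $h$ levels. So $\log\Pr(\tau\mid X)$ changes by at most
$$Rh\sum_{k\ge0}\frac{h^2(k+1)^2\,\Gamma}{2^k\nu}=\frac{12Rh^3\Gamma}\nu.$$
Lemma 9 thus applies with $\rho=24Rh^3\Gamma/\nu$. Since $\nu\ge e^{q^2}$, we have $2\rho\Gamma\le1/h$.

**Step 2: Passed tests dominate failed tests.** Let $(\mathbf w^*,x^*)$ attain $F^*$. Fix a phase $t$. Let $v$ be the level at which it ends, with $v=0$ if it ends in line 2.

For each passed test $a$, let $b_a$ be the number of positions it added. If $v<h$, every $\theta$ failed exactly one test $f(\theta)$ at level $v+1$. Define
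$$\phi_\tau=\sum_{a\text{ passed}}\frac{b_a}T\hat M_a-\sum_\theta w_\theta^*\hat M_{f(\theta)}.$$
If $v=h$, replace the second sum by $1$, here and below.

Suppose each statistic is replaced by its noisy version. The first sum is then at least $(v-1)/h$, because the initial counts total at most $T/h$. The second sum is at most $(v+1)/h$.

We now bound the effect of the noise. The weights of a test of $\theta$ in the two sums are at most $n_{t,\theta}/T$ and $w^*_\theta$. These bounds are fixed before its noise is drawn, and each sums to at most $1$ over a stage. The expected absolute noise in each sum is therefore at most
$$h\sum_{k\ge0}(h(k+1))^{-2}\le2/h.$$
Thus $\mathbb E\phi_\tau(X)\ge-6/h$. By Lemma 2, we may take $I=2\Gamma$ in Lemma 9. This gives $\mathbb E\phi_\tau(X')\ge-7/h$.

For a test $a$ of configuration $\theta$, define $M_a=\mathbb E'[e_j(h)\sigma_j]$. Here $\mathbb E'$ averages over $X'$ with the transcript fixed, the list is the trial list of $a$, and $j$ is any phase-$t$ position of $\theta$. By exchangeability, the choice of $j$ does not matter. Lemmas 2 and 3 give $|\mathbb E'\hat M_a(X')-M_a|\le2/h$. Consequently,
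$$\mathbb E\Big[\sum_{a\text{ passed}}\frac{b_a}TM_a-\sum_\theta w_\theta^*M_{f(\theta)}\Big]\ge-\frac{11}h.\tag{8}$$

In Steps 3 and 4, the transcript is fixed and all lists come from $X'$.

**Step 3: Failed tests bound the oracle.** Every trial count vector of phase $t$ is at most twice the final vector $\mathbf n_t$. Let $\bar{\mathbf V}$ be the value of $\mathbf V_t$ at counts $2\mathbf n_t$. Then $\|\bar{\mathbf V}\|_1\le4LT$.

In the definition of $M_{f(\theta)}$, the root is independent of all other requests. We may therefore take it to be a fresh draw $(r,\mathbf a)\sim\mathcal D_\theta$, independent of $(\mathbf p_t,\bar{\mathbf V})$, with $V_{t,i}\le\bar V_i+2$. By Assumptions 2 and 3,
$$1-e_j(h)\le(\langle\mathbf a,\bar{\mathbf V}\rangle+2L)/h.$$
Since $0\le\sigma_j\le1$,
$$e_j(h)\sigma_j\ge x_\theta^*(r,\mathbf a)\Big[r-\langle\mathbf p_t,\mathbf a\rangle-\frac{\langle\mathbf a,\bar{\mathbf V}\rangle+2L}h\Big].$$
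Average with weights $w_\theta^*$ and use the fluid budget constraint. This gives
$$\sum_\theta w_\theta^*M_{f(\theta)}\ge\frac{F^*-\mathbb E'\|\mathbf p_t\|_1}T-\frac{6L}h.\tag{9}$$
The inequality also holds when the left side is replaced by $1$.

**Step 4: Passed tests keep their value.** Order $S_t$ by the time at which positions were added. Call $j$ *early* if, for some $i$ that it uses, its rank in $G_{t,i}$ is less than $W_{t,i}/h$. At most $LT/h$ requests are early.

Suppose $j$ was added by a passed test and is not early. That test's trial list contains $j$ and all earlier positions. So on each resource of $j$, the trial value of $V_{t,i}$ is at least $1/h$ times the final value. The final $e_j(h^2)$ is then at least the trial $e_j(h)$. The surplus $\sigma_j$ is the same in both lists. Hence
$$\mathbb E'\sum_{j\in S_t}e_j(h^2)\sigma_j\ge\sum_{a\text{ passed}}b_aM_a-\frac{LT}h.\tag{10}$$

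**Step 5: Combining.** By (8), (9) and (10), every phase satisfies
$$\mathbb E\,\mathbb E'\Lambda_t\ge F^*-(7L+11)T/h.$$
For each fixed transcript, Lemma 3 and (1) give
$$\sum_t\mathbb E'\Lambda_t\le RF(\hat{\mathbf w})+(L+3)RT/h.$$
Therefore $\mathbb EF(\hat{\mathbf w})\ge F^*-22LT/h$.

At most $2RT$ positions are ever needed. The mark of a newly needed position is independent of the past. So the expected number of observations is at most $2RT\delta$, and the cap is exceeded with probability at most $1/h$. The total expected loss is at most $23LT/h\le\varepsilon T$. Finally, $2hRT\delta\le C_\varepsilon T/\log(T/K)$. ∎

## E Proof of Theorem 5

**Step 1: A local formula for the offline value.** Let $|S|=T$, and take $S_1,\dots,S_R$ to be copies of $S$. Averaging over the copies shows that $\mathrm{OPT}_R(S_1\cup\dots\cup S_R)=R\,\mathrm{OPT}(S)$.

If $x^*$ solves $\mathrm{OPT}(S)$, then
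$$\Lambda_t\ge\|\mathbf p_t\|_1+\sum_jx_j^*\Big[r_j-\langle\mathbf p_t,\mathbf a_j\rangle-\frac{\langle\mathbf a_j,\mathbf V_t\rangle}{h^2}\Big]\ge\mathrm{OPT}(S)-\frac{2LT}{h^2}.$$
Together with Lemma 3, this shows that $\frac1R\sum_t\Lambda_t$ is within $(L+3)T/h$ of $\mathrm{OPT}(S)$.

Let $G_i$ be the requests of $S$ that use $i$. One query to $G_i$ simulates a query to $G_{t,i}$. It also simulates a query to $G_{\le t,i}$: divide the clock by $t$ and attach a uniform phase label from $\{1,\dots,t\}$.

Define a $q$-local procedure on $S$ as follows. Choose $t$ uniformly from $\{1,\dots,R\}$, regard the root as a member of $S_t$, and output
$$\mathrm{Score}(j,h^2)+t\sum_{i:a_{ij}>0}\hat\pi_i.$$
Since $t\hat\pi_i\le\kappa R^2h^2=2h^4$, we may take $Y=3Lh^4$. Since $N_{t,i}=t|G_i|$,
$$\|\mathbf p_t\|_1=\sum_{j\in S}\ \sum_{i:a_{ij}>0}\frac{t\,p_{t,i}}{N_{t,i}}.$$
So (5) and Lemma 3 give
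$$\Big|\sum_j\mathbb E\,\mathrm{Out}(j;S)-\mathrm{OPT}(S)\Big|\le(L+5)T/h.$$

**Step 2: Uniform estimation.** Apply Lemma 2 with $\nu=T$. Imagine one marked stream of length $T$ for each configuration, and observe the positions with marks at most $\delta$. For every $\mathbf n$ with $\|\mathbf n\|_1=T$, let $\hat H(\mathbf n)=\sum_jA_j$ on the corresponding prefixes.

Since $hY\le q$, we have $2^{-q}Y\le1/h$. Hence $|\mathbb E\hat H(\mathbf n)-H(\mathbf n)|\le(L+6)T/h$.

Changing one marked request changes $\hat H(\mathbf n)$ by at most $2Y\Gamma$. The bounded differences inequality gives
$$\Pr\big(|\hat H(\mathbf n)-\mathbb E\hat H(\mathbf n)|>T/h\big)\le2\exp\big(-T^{0.9}/(2q^2)\big)\le2e^{-T^{0.8}}.$$
There are at most $(T+1)^{\sqrt T}$ count vectors. So with probability at least $1-1/h$, all estimates are within $(L+7)T/h$ of $H$.

Output a maximizer of $\hat H$. If more than $hKT\delta$ observations would be needed, output any count vector instead. This happens with probability at most $1/h$. The expected loss is at most $(2L+16)T/h\le\varepsilon T$, and $hKT\delta\le C_\varepsilon KT/\log T$. ∎

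## F Proof of Theorem 7

In all the instances below, a request takes the whole of each resource that it uses.

### F.1 Two Priors

The next lemma is a version of the standard moment-matching construction.

**Lemma 10.** There are absolute constants $g\in(0,1)$ and $A\ge1$ with the following property. For every large $d_0$, there are $\mu\in[1,A]$ and priors $\Pi_0,\Pi_1$ on weight vectors $\mathbf u\in\mathbb R_+^{d_0}$ such that:

1. Under both priors, $|\sum_iu_i-\mu d_0|\le d_0^{2/3}$.
2. Under $\Pi_0$, at least $gd_0$ weights are $0$, and every nonzero weight is at least $2$.
3. Under $\Pi_1$, at least $gd_0$ weights equal $1$, and every weight is at least $1$.
4. Draw $\mathbf u$, and then draw $k_0=\lfloor d_0/(100\log d_0)\rfloor$ independent indices with probabilities proportional to $\mathbf u$. The laws of these indices under the two priors differ by at most $0.01$ in total variation.

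*Proof.* Let $D=\lceil\log d_0\rceil$ and $\mathcal X=\{2,3\}\cup\{k^2:1\le k\le D\}$. For $x\in\mathcal X$, put
$$c_x=\prod_{y\in\mathcal X\setminus\{x\}}\frac y{y-x}.$$
By Lagrange interpolation, the signed measure $\delta_0-\sum_xc_x\delta_x$ annihilates all polynomials of degree at most $D$.

The identity
$$\prod_{1\le l\le D,\ l\ne k}\frac{l^2}{|l^2-k^2|}=\frac{2(D!)^2}{(D-k)!\,(D+k)!}\le2$$
gives $|c_{k^2}|\le12/|(k^2-2)(k^2-3)|$. The values $|c_2|$ and $|c_3|$ are bounded uniformly in $D$, because $\prod_ll^2/|l^2-x|$ converges for $x=2,3$. Thus $\sum_xx|c_x|\le A$ for an absolute constant $A$.

The positive and negative parts of the signed measure have the same mass, which lies in $[1,A]$. Normalize them to obtain the laws of $U_0$ and $U_1$, respectively. These variables lie in $[0,D^2]$ and share their first $D$ moments. Since $c_1\ge1$, we have
$$\Pr(U_0=0)\ge1/A,\qquad U_0\notin(0,2),\qquad\Pr(U_1=1)\ge1/A,\qquad U_1\ge1.$$
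Their common mean $\mu$ lies in $[1,A]$.

Put $g=1/(2A)$. Let $\Pi_b$ be the law of $d_0$ independent copies of $U_b$, conditioned on the stated properties. By Hoeffding's inequality, the conditioning event has probability $1-o(1)$.

For part 4, first use unconditioned weights. Draw independent Poisson counts with means $u_i/(50D)$, which are at most $D/50$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $D$ agree under the two priors. So the total variation distance in one coordinate is at most
$$\sum_{s>D}\frac{(D/25)^s}{s!}\le\sum_{s>D}(e/25)^s\le d_0^{-2}.$$
Over all coordinates it is at most $1/d_0$.

The total count exceeds $k_0$ with probability $1-o(1)$. Given the weights and the total, the counted indices in random order are independent draws proportional to $\mathbf u$. Taking the first $k_0$, and then restoring the conditioning, adds only $o(1)$ to the distance. ∎

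We use part 4 as follows. Suppose we change the prior of one configuration $\theta$. Consider an event that is determined by the learner's run and implies that $\theta$ was observed at most $k_0$ times. Its probability changes by at most $0.01$.

### F.2 The Fluid Oracle

Let $d_0=\lfloor T/(2KA)\rfloor$. Each $\theta<K$ has $d_0$ private resources, with weights drawn from $\Pi_{b_\theta}$. The bits $b_\theta$ are independent and uniform. A request of $\theta$ pays $1$ and picks one private resource with probability proportional to its weight. Configuration $K$ pays $r_0=g/(4A)$ and uses nothing.

Put $\eta_\theta=Tw_\theta/(\mu d_0)$. Then
$$F(\mathbf w)=r_0T+\sum_{\theta<K}\psi_\theta(\eta_\theta),\qquad\psi_\theta(\eta)=\sum_i\min\Big\{1,\frac{\eta\,\mu d_0\,u_{\theta,i}}{\sum_{i'}u_{\theta,i'}}\Big\}-r_0\mu d_0\,\eta.$$
For large $d_0$, Lemma 10 gives three facts.

- If $b_\theta=0$, then $\psi_\theta$ has slope at most $-r_0d_0$ on $[0.6,\infty)$.
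- If $b_\theta=1$, then $\psi_\theta$ has slope at least $gd_0/4\ge r_0d_0$ on $[0,0.9]$.
- In both cases, $\psi_\theta$ is maximized in $[0,2]$. The separate maximizers are therefore jointly feasible.

Guess $b_\theta=1$ when $\hat\eta_\theta\ge0.75$, and $b_\theta=0$ otherwise. Each wrong guess contributes at least $0.15\,r_0d_0$ to $F^*-F(\hat{\mathbf w})$.

By part 4 of Lemma 10, the guess for $\theta$ is wrong with probability at least
$$\tfrac12\big[\Pr(\theta\text{ is observed at most }k_0\text{ times})-0.01\big].$$
Suppose the learner makes at most $(K-1)k_0/2$ observations. Then at least half of these configurations are observed at most $k_0$ times. So the expected number of wrong guesses is at least $0.24(K-1)$, and the expected loss is $\Omega(T)$. Since $(K-1)k_0=\Omega(T/\log(T/K))$, part 1 follows.

### F.3 The Hindsight Oracle

**The instance.** Assume $K\le\sqrt T$. Let $\beta=1/80$, $\lambda=1-\beta$ and $d_0=\lfloor\beta T/(2A\log(2/g))\rfloor$. Then $k_0=\Theta(T/\log T)$ and $k_0\le T/\log T$.

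All rewards are $1$. There are $T$ shared *left* resources and $T$ shared *right* resources, each set indexed by $\mathbb Z_T$. Each configuration also has $d_0$ private resources. A request of $\theta$ is generated as follows.

- With probability $\lambda$, it uses left resource $v$ and right resource $v+\theta$, where $v$ is uniform.
- With probability $\beta$, it uses one private resource, chosen in proportion to the weights of $\theta$.

One configuration $\theta^*$ draws its weights from $\Pi_1$. The others draw theirs independently from $\Pi_0$.

Write $\mathbf n^\theta$ for the count vector that gives all $T$ periods to $\theta$. We claim that, for an absolute $\gamma>0$, all realized weights and all $\mathbf n$ with $\|\mathbf n\|_1=T$,
$$H(\mathbf n)\le H(\mathbf n^{\theta^*})-\gamma(T-n_{\theta^*})+2\sqrt{KT}.\tag{11}$$
Let $\tilde H$ be defined like $H$, but with independent $\mathrm{Poisson}(n_\theta)$ counts. Then $|\tilde H-H|\le\sum_\theta\sqrt{n_\theta}\le\sqrt{KT}$. Put $\mathbf w=\mathbf n/T$, and let $\theta'$ maximize $w_\theta$.

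**Step 1: Mixing causes collisions.** In expectation, $T(1-e^{-\lambda})$ left resources are requested. For a single configuration, this is exactly the value of the shared part.

Fix a right resource $v$. For each $\theta$, consider the event that left resource $v-\theta$ receives exactly one request, and that this request comes from $\theta$. These events are independent, with probabilities $\lambda e^{-\lambda}w_\theta$. The probability that at least two occur is at least
$$\tfrac12(\lambda e^{-\lambda})^2(1-\lambda e^{-\lambda})\Big(1-\sum_\theta w_\theta^2\Big)\ge\frac{1-w_{\theta'}}{40}.$$
When this happens, the left resources concerned yield at most $1$ in total, because all their requests use $v$. These sets of left resources are disjoint for different $v$. So the shared part is worth at most
$$T(1-e^{-\lambda})-T(1-w_{\theta'})/40.$$

Under $\mathbf n$, the private part of $\theta'$ is worth no more than under $\mathbf n^{\theta'}$. The other private parts are worth at most $\beta T(1-w_{\theta'})$ in total. Hence
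$$\tilde H(\mathbf n)\le\tilde H(\mathbf n^{\theta'})-(T-n_{\theta'})/80.\tag{12}$$

**Step 2: One configuration is better.** For $\theta\ne\theta^*$, the private part of $\tilde H(\mathbf n^\theta)$ is at most $(1-g)d_0$. Under $\mathbf n^{\theta^*}$, every private resource of $\theta^*$ has Poisson rate at least $\log(2/g)$. That private part is therefore at least $(1-g/2)d_0$.

The difference is at least $gd_0/2=\Omega(T)$. Now (11) follows from (12), by considering the cases $\theta'=\theta^*$ and $\theta'\ne\theta^*$.

In the last two steps, $\Pr_0$ is the law under which every configuration draws its weights from $\Pi_0$.

**Step 3: Proof of part 2.** Suppose the learner makes at most $Kk_0/8$ observations. Let $E_\theta$ be the event that $\theta$ is observed at most $k_0$ times and $\hat n_\theta\le T/2$. At least $7K/8-1\ge3K/8$ of these events always occur. So $\Pr_0(E_\theta)\ge3/8$ for some $\theta$.

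Take $\theta^*=\theta$. The event still has probability at least $0.36$. By (11), the expected loss is at least $0.18\gamma T-2\sqrt{KT}=\Omega(T)$. Some realization of the weights has at least this loss.

**Step 4: Proof of part 3.** First let $K\le\log T$, and put $s=\lfloor3Kk_0/4\rfloor\le T$. In the first $s$ periods, at least $K/4$ configurations are selected at most $k_0$ times. As in Step 3, we can choose $\theta^*$ so that it has this property with probability at least $0.24$.

On that event, $T-n^\pi_{\theta^*}\ge s-k_0\ge Kk_0/4-1$. Proposition 1 and (11) give
$$H(\mathbf n^{\theta^*})-\mathbb E\,\mathrm{OPT}(S^\pi)\ge0.24\,\gamma\,(Kk_0/4-1)-3\sqrt{KT\log(T+1)}$$
on average over the weights. The right side is $\Omega(KT/\log T)$.

For $K>\log T$, use the instance with $\lfloor\log T\rfloor$ configurations, and make the remaining ones copies of configuration 1. ∎

## G Proofs of the Corollaries

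Reserve the first $s$ periods for the learner, where $s$ is its bound on observations, and reject every request in them. In the remaining $T-s$ periods, draw configurations independently from $\hat{\mathbf w}$, or from $\hat{\mathbf n}/T$. Given the learner's output, these requests are i.i.d. from a mixture.

In the first case, their fluid value is at least $F(\hat{\mathbf w})-s$. In the second case, their count vector is within $s+\sqrt{KT}$ of $\hat{\mathbf n}$ in expected $\ell_1$ distance. Their expected offline optimum is therefore at least $H(\hat{\mathbf n})-s-\sqrt{KT}$.

*Corollary 6.* Apply the admission rule to these requests. In Theorem 4 or Theorem 5, let $\varepsilon\to0$ slowly enough that $s=o(T)$. ∎

*Corollary 8.* The fluid statement follows from Theorem 4 and part 1 of Theorem 7. When $K>cT$, we pad the hard instance with copies of a configuration. The lower bound on $\mathcal R$ is part 3 of Theorem 7.

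For the upper bound, let $x=(\log T)/K$. If $x\le e$, the bound follows from $\mathcal R\le T$. Otherwise set $\varepsilon=L(2C_1/\log x)^{1/8}$. If $\varepsilon\ge1$, the bound is again trivial.

In the remaining case $C_\varepsilon=\sqrt x\le\log T$, so Theorem 5 applies with $s\le T/\sqrt x$. The selection regret is then at most
$$\varepsilon T+T/\sqrt x+\sqrt{KT}\le\varepsilon T+2T/\sqrt x=O(\varepsilon T).\qquad∎$$
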